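# ON THE ROBUSTNESS OF TRANSVERSAL ADAPTIVE FILTERS WITH MATRIX STEP-SIZES: SYMMETRY IS NECESSARY

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the fixed matrix step-sizes with which a gradient type filter on a tapped delay line of length $M\ge3$ is $l_2$-stable for all amplitude-bounded inputs. For real signals the matrix must be symmetric positive definite. For complex signals it must be Hermitian positive definite up to a scalar with positive real part. Every other matrix with positive definite Hermitian part can be driven to exponential divergence, under any scalar step-size control that stays above some $\mu>0$ and is continuous in the newest input sample. For small $\mu$ the growth exponent is at least of order $\mu^3$. This order is attained by real matrices whose averaged dynamics are bounded for every input. For $M\ge4$ (complex) or $M\ge6$ (real) and constant step-size, we also characterize the stable algorithms among all those with an update direction linear in finitely many input samples and an FIR error filter.**

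## I. Introduction

The LMS algorithm obeys an energy bound that needs no statistical model of its input [2], and a symmetric positive definite matrix step-size preserves this bound [3]. Rupp [1] studied non-symmetric matrices, which arise in low-complexity decorrelation and in equalizer design. He derived mean-square conditions under the independence assumption. From worst-case simulations he suggested that these algorithms are also robust at small step-sizes.

Updates that are not parallel to the regressor are analyzed in [5]–[7], where worst-case divergence is documented. The constraints on the regressor matter, however. In an experiment of [6], stability returns when the filter is restricted to an FIR structure with binary input. A tapped delay line leaves only one free sample per iteration, and its correlation matrices are Toeplitz. We know of no characterization of the robust matrices under this constraint, and we give one here.

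Let $\mathbf x_k=[x_k,\dots,x_{k-M+1}]^T$, where the input, including the initial content of the delay line, satisfies $|x_k|\le1$. We write $\mathbf w_k$ for the parameter *error* vector, $e_k=\mathbf x_k^T\mathbf w_{k-1}$ for the a-priori error, $v_k$ for the noise, and $^*$ for entrywise conjugation. Consider

$$\mathbf w_k=\mathbf w_{k-1}-\eta_k\mathbf g_k,\qquad k=1,2,\dots\tag{1}$$

$$\mathbf g_k=\mathbf G\,[x_k^*,\dots,x_{k-L+1}^*]^T,\qquad \eta_k=\mu_k\sum_{l=0}^{D}E_l\,(e_{k-l}+v_{k-l}),\tag{2}$$

with $e_k=v_k=0$ for $k\le0$. Here $\mathbf G$ is an $M\times L$ matrix, $L\ge M$, and $E(z)=\sum_lE_lz^{-l}$ is an error filter. The algorithm of [1] is the case $L=M$, $E=1$, with a factor two absorbed in $\mu_k$. Filtered-x, filtered-error and delayed LMS are other special cases. In the *real case* all signals and coefficients are real. In the *complex case* they may be complex.

The algorithm is *robust*, or $l_2$-stable, at a constant step-size $\mu$ if there is a $\gamma$ such that

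$$\|\mathbf w_N\|^2+\mu\sum_{k=1}^N|e_k|^2\le\gamma\Big(\|\mathbf w_0\|^2+\mu\sum_{k=1}^N|v_k|^2\Big)\tag{3}$$

for all inputs, noise sequences, $\mathbf w_0$ and $N$. We call $\mathbf G$ *factored* if

$$\mathbf g_k=\mathbf P\sum_{l=0}^{L-M}F_l\,\mathbf x_{k-l}^*\quad\text{with }\mathbf P=\mathbf P^H,\tag{4}$$

and we then write $F(z)=\sum_lF_lz^l$. A square matrix is factored exactly when it is a scalar multiple of a Hermitian one.

That positive real filters are sufficient for stability is classical [4], [8], [9]. Our main result is that robustness forces the structure (4). Throughout, we assume that

$$L=M\ge3,\qquad\text{or}\qquad L>M\ \text{ with }M\ge4\text{ (complex case), }M\ge6\text{ (real case)}.\tag{5}$$

## II. Stability Analysis

### A. Analysis with Stationary Tones

Define

$$\mathbf a(z)=[1,z^{-1},\dots,z^{-M+1}]^T,\qquad \mathbf b(z)=\mathbf G[1,z,\dots,z^{L-1}]^T,\qquad \Gamma(z,\zeta)=\mathbf a(z)^T\mathbf b(\zeta).$$

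A tone $x_k=z^k$ with $|z|=1$ gives $\mathbf x_k=z^k\mathbf a(z)$ and $\mathbf g_k=z^{-k}\mathbf b(z)$.

A *tone set* $Z=\{z_i\}$ consists of at most $M$ distinct points of the unit circle. In the real case it must be closed under conjugation. Let $\mathbf A$ and $\mathbf B$ have the columns $\mathbf a(z_i)$ and $\mathbf b(z_i)$, and put $\boldsymbol\Gamma=\mathbf A^T\mathbf B$ and $\mathbf E=\operatorname{diag}E(z_i)$. The Vandermonde matrix $\mathbf A$ has full column rank.

Let $\mathcal V$ be the set of possible vectors $\mathbf A^T\mathbf w$. In the complex case this is the whole space. In the real case it consists of the vectors with conjugate entries at conjugate tones, and it spans the whole space over $\mathbb C$.

We will use one averaging formula. For Lipschitz $\chi$, fixed $|\zeta|=1$ and bounded $m/T$,

$$\frac1T\sum_{k=1}^m\chi(k/T)\,\zeta^{k_0+k}=\mathbb 1_{\{\zeta=1\}}\int_0^{m/T}\chi\,dt+O(1/T)\tag{6}$$

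uniformly in $k_0$. For $\zeta=1$ this is a Riemann sum, and otherwise it follows from summation by parts.

Suppose that (3) holds. Apply $x_k=\varrho\sum_iz_i^k$ without noise, set $T=1/(\mu\varrho^2)$, and let $\varrho\to0$. The interpolated trajectories are bounded and uniformly Lipschitz in $t=k/T$. By (6), every limit trajectory solves $\dot{\mathbf w}=-\mathbf B\mathbf E\mathbf A^T\mathbf w$. Hence $\mathbf f=\mathbf A^T\mathbf w$ solves

$$\dot{\mathbf f}=-\boldsymbol\Gamma\mathbf E\,\mathbf f.\tag{7}$$

On finite intervals $\mu\sum|e_k|^2$ tends to $\int\|\mathbf f\|^2dt$, again by (6). Thus (3) makes $\mathbf f$ square integrable on $[0,\infty)$ for every initial value in $\mathcal V$. This proves:

**Lemma 2.1:** If the algorithm is robust, then for every tone set all eigenvalues of $\boldsymbol\Gamma\mathbf E$ have positive real part.

We call $\mathbf G$ *regular* if $\boldsymbol\Gamma$ is nonsingular for every tone set. A regular matrix has rank $M$. By Lemma 2.1, robustness requires that $\mathbf G$ be regular and that $E$ have no zero on the unit circle.

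**Example A:** A square matrix with $\mathbf G+\mathbf G^H>0$ is regular, since $\boldsymbol\Gamma=\mathbf A^T\mathbf G\mathbf A^*$ then has positive definite Hermitian part.

### B. Analysis with Modulated Tones

Let $\mathbf G$ be regular and $v_k=0$. We treat two kinds of step-size together.

- **(C)** $\mu_k=\mu>0$ is constant, and $E$ has no zero on the unit circle.
- **(V)** $E=1$, and $\mu_k$ is any function of $k$ and of the inputs, errors and estimates available at time $k$. Whenever $\mathbf x_k\ne\mathbf 0$, it satisfies $\mu_k\ge\mu>0$ and is continuous in $(x_k,e_k)$.

For $\mathbf G+\mathbf G^H>0$, class (V) contains all six normalizations of [1, Table I]. It also contains error-dependent step-size controls.

An input of $M-1$ tones leaves one error direction unobserved. We modulate the tones so that the error travels around a small loop near this direction, gaining length in proportion to the enclosed area. The area effect is familiar from nonholonomic steering [10]. Here it must be produced by a bounded scalar input, which must also return to its starting condition.

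*1) Two identities.* Fix a tone set with $n=M-1$ elements, and define $\mathbf u$ and $\mathbf p$ by

$$\sum_{j=0}^nu_jz^{-j}=\prod_{i=1}^n(1-z_iz^{-1}),\qquad \mathbf p^T\mathbf B=\mathbf 0,\qquad \mathbf p^T\mathbf u=1.$$

Since $\mathbf A^T\mathbf u=\mathbf 0$ and $\boldsymbol\Gamma$ is nonsingular, $[\mathbf B,\mathbf u]$ is nonsingular, so $\mathbf p$ exists and is unique. The polynomial $\mathbf p^T\mathbf b(z)$ vanishes on $Z$. It therefore equals $\phi(z)\sum_ju_j^*z^j$ for a polynomial $\phi(z)=\sum_{l=0}^{L-M}\phi_lz^l$. Consequently, for every input,

$$\mathbf p^T\mathbf g_k=\sum_l\phi_l\,y_{k-l}^*,\qquad\text{where }y_k=\mathbf x_k^T\mathbf u.\tag{8}$$

Let $x_k^\circ=\sum_iz_i^k$, and take $x_k=x_k^\circ$ for $k\le0$. With the partial fractions $\prod_i(1-z_iz^{-1})^{-1}=\sum_i\kappa_i(1-z_iz^{-1})^{-1}$, the input is recovered from $y$ as

$$x_k=x_k^\circ+\sum_i\kappa_iz_i^ks_{i,k},\qquad s_{i,k}=s_{i,k-1}+z_i^{-k}y_k,\qquad \mathbf s_0=\mathbf 0.\tag{9}$$

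We will construct an input bounded by $M$. This suffices, because rescaling the input only rescales the step-sizes.

*2) The loop.* Put $\boldsymbol\Phi=\operatorname{diag}\phi(z_i)$ and $\mathbf Q=\boldsymbol\Phi\boldsymbol\Gamma^{-1}$, and assume that $\mathbf Q\ne\mathbf Q^H$. Then there are $\mathbf q_1,\mathbf q_2\in\mathcal V$ with $\Re\{\mathbf q_2^H(\mathbf Q-\mathbf Q^H)\mathbf q_1\}\ne0$. In the real case this holds because $\mathbf u$, $\mathbf p$ and $\phi$ are real, so that the form is real-valued on the spanning set $\mathcal V$.

Take a smooth real $\chi\not\equiv0$ with compact support in $(0,1)$, and set $\mathbf f^\circ=\dot\chi\,\mathbf q_1+\ddot\chi\,\mathbf q_2$. This loop vanishes at both ends and has mean zero. Integrating by parts and rescaling $\mathbf q_1$ by a real factor, we obtain

$$\Re\int_0^1\mathbf f^{\circ H}\mathbf Q\,\dot{\mathbf f}^\circ dt=\Re\{\mathbf q_2^H(\mathbf Q-\mathbf Q^H)\mathbf q_1\}\int_0^1\ddot\chi^2dt=-3.$$

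We will fix a small $\theta\in(0,1]$ and then a small $\delta>0$. Set

$$T=\Big\lceil\frac1{\delta\min(\mu,1)}\Big\rceil,\qquad\epsilon=\frac\delta T.$$

Then $1/T$, $1/(\mu T)$ and $\epsilon T$ are all at most $\delta$. The constants in $O(\cdot)$ below depend only on $\mathbf G$, $E$, $Z$ and $\mathbf f^\circ$.

*3) The cycles.* Start from $\mathbf w_0=\mathbf u$ and divide time into cycles $k_0<k\le k_0+T$. Within a cycle, write

$$c=\mathbf p^T\mathbf w_{k_0},\qquad \mathbf w_k=c\,(\mathbf u+\mathbf r_k),\qquad t_k=(k-k_0)/T.$$

We prove by induction that $|c|$ increases from cycle to cycle and that every cycle starts with

$$\|\mathbf r_{k_0}\|\le\theta\epsilon,\qquad\|\mathbf s_{k_0}\|\le\theta\epsilon T.\tag{10}$$

Both vectors are zero for the first cycle. Given (10), add to $\mathbf f^\circ$ the unique quadratic polynomial for which the sum $\mathbf f$ satisfies

$$\epsilon\mathbf f(0)=\mathbf A^T\mathbf r_{k_0},\qquad \mathbf f(1)=\mathbf 0,\qquad \epsilon T\int_0^1\mathbf f\,dt=\mathbf s_{k_0}.\tag{11}$$

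The coefficients of this polynomial lie in $\mathcal V$ and are $O(\theta)$. Fix $\theta$ so small that always

$$\Re\int_0^1\mathbf f^H\mathbf Q\,\dot{\mathbf f}\,dt\le-2.\tag{12}$$

Our target for $\eta_k/c$ is

$$\eta_k^\circ=\frac\epsilon T\sum_ih_i(t_k)z_i^k,\qquad\text{where }\mathbf h=-\boldsymbol\Gamma^{-1}\dot{\mathbf f}.$$

*4) The input.* Suppose that all samples before time $k$ are bounded by $M$, and that $\eta_j/c=O(\epsilon/T)$ so far in the cycle. Then $\mathbf r_{k-1}=O(\epsilon)$. Since $u_0=1$, any prescribed value of $e_k$ determines a unique $x_k$. If this value satisfies $e_k/c=O(\delta\epsilon)$, then $x_k=O(1)$, and (9) and (10) give in turn

$$y_k=\frac{e_k}c-\mathbf x_k^T\mathbf r_{k-1}=O(\epsilon),\qquad \mathbf s_k=O(\epsilon T),\qquad x_k=x_k^\circ+O(\delta).\tag{13}$$

For small $\delta$ it follows that $|x_k|<M$. Also $\mathbf x_k\ne\mathbf 0$, because $\mathbf A$ has full column rank. Every such value of $e_k$ is thus available.

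Under (V), consider $e_k=\sigma c\,\eta_k^\circ$ for $0\le\sigma\le1/\mu$. The product $\sigma\mu_k$ is continuous in $\sigma$, is zero at $\sigma=0$, and is at least one at $\sigma=1/\mu$. Choose $\sigma$ with $\sigma\mu_k=1$. Then $\eta_k/c=\eta_k^\circ$.

Under (C), prescribe

$$e_k=\frac{c\,\epsilon}{\mu T}\sum_i\frac{h_i(t_k)}{E(z_i)}z_i^k.$$

Then $\eta_k/c=\eta_k^\circ+O(\epsilon/T^2)$, except at the first $D$ samples of the cycle. At those samples $\eta_k/c=O(\epsilon/T)$, because $|c|$ has not decreased.

In the real case both prescriptions give real samples. Under either of them,

$$\eta_k/c=O(\epsilon/T),\qquad\sum_{k=k_0+1}^{k_0+T}|\eta_k/c-\eta_k^\circ|=O(\delta\epsilon).\tag{14}$$

*5) The effect of one cycle.* By (13), $\mathbf g_k=\sum_iz_i^{-k}\mathbf b(z_i)+O(\delta)$. Since $\mathbf p^T\mathbf r_{k_0}=0$, we have $\mathbf r_{k_0}=\mathbf B\boldsymbol\Gamma^{-1}\mathbf A^T\mathbf r_{k_0}$. Summing (1) with the help of (6), (11) and (14) yields

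$$\mathbf r_k=\mathbf r_{k_0}-\epsilon\mathbf B\int_0^{t_k}\mathbf h\,dt+O(\delta\epsilon)=\epsilon\mathbf B\boldsymbol\Gamma^{-1}\mathbf f(t_k)+O(\delta\epsilon).$$

Substitution into (13) gives

$$y_k=-\epsilon\sum_if_i(t_k)z_i^k+O(\delta\epsilon).\tag{15}$$

By (6), (9) and (11), the cycle therefore ends with

$$\mathbf r_{k_0+T}=O(\delta\epsilon),\qquad \mathbf s_{k_0+T}=O(\delta\epsilon T).\tag{16}$$

Next, (8) and (15) give

$$\mathbf p^T\mathbf g_k=-\epsilon\sum_i\phi(z_i)f_i(t_k)^*z_i^{-k}+O(\delta\epsilon),$$

except at the first $L$ samples, where $\mathbf p^T\mathbf g_k=O(\epsilon)$. Using (6) and (14) once more, we find for $c'=\mathbf p^T\mathbf w_{k_0+T}$ that

$$\frac{c'}c=1-\sum_k\frac{\eta_k}c\,\mathbf p^T\mathbf g_k=1-\epsilon^2\int_0^1\mathbf f^H\mathbf Q\,\dot{\mathbf f}\,dt+O(\delta\epsilon^2).$$

By (12), $|c'|\ge(1+\epsilon^2)|c|$ for small $\delta$. Normalizing by $c'$ instead of $c$ changes $\mathbf r_{k_0+T}$ by $O(\epsilon^2)$. Hence (16) restores (10) once $\delta$ is small compared with $\theta$, and the induction is complete.

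Within each cycle $\|\mathbf w_k\|\ge|c|/2$, so the growth exponent is at least $\ln(1+\epsilon^2)/T\ge\delta^2/(2T^3)$. The choice of $\delta$ did not depend on $\mu$. We have shown:

**Lemma 2.2:** Let $\mathbf G$ be regular, and let $\boldsymbol\Phi\boldsymbol\Gamma^{-1}$ be non-Hermitian for some tone set with $M-1$ elements. Under (C) or (V), there are an input with $|x_k|\le1$ and an initial error such that, without noise,

$$\liminf_{k\to\infty}\frac1k\ln\|\mathbf w_k\|\ge c_1\min(\mu,1)^3.\tag{17}$$

The constant $c_1>0$ depends only on $\mathbf G$ and $E$.

It remains to find the regular matrices that escape this lemma. If $\mathbf Q$ is Hermitian, so is $\boldsymbol\Gamma^H\mathbf Q\boldsymbol\Gamma=\boldsymbol\Gamma^H\boldsymbol\Phi$. Such a matrix therefore satisfies

$$\phi(z)^*\,\Gamma(z,\zeta)=\phi(\zeta)\,\Gamma(\zeta,z)^*,\qquad z,\zeta\in Z,\tag{18}$$

for every tone set $Z$ of size $n$. Note that $\phi$ depends on $Z$.

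*Square $\mathbf G$, complex case.* Here $\phi$ is a nonzero constant. Taking $z=\zeta$ in (18) gives $\phi/\phi^*=\Gamma(z,z)/\Gamma(z,z)^*$. Since $n\ge2$, any two tones lie in a common $Z$. The ratio is thus one unimodular constant $\omega^2$ for all $Z$. By (18), $\omega^*\Gamma(z,\zeta)$ is a Hermitian kernel on the whole circle, so $\omega^*\mathbf G$ is Hermitian.

*Square $\mathbf G$, real case.* Now $\phi$ is a nonzero real constant, so $\boldsymbol\Gamma$ is Hermitian. The skew form $\mathbf K=\mathbf G-\mathbf G^T$ then vanishes on $\mathbf u^\perp$, which means that $\mathbf K=\mathbf u\mathbf m^T-\mathbf m\mathbf u^T$ for some $\mathbf m$. If $\mathbf K\ne\mathbf 0$, its range is a plane containing the vector $\mathbf u$ of every tone set of size $n$.

Let $\mathbf J$ reverse the order of the entries. We have $\mathbf J\mathbf u=-\mathbf u$ if $1\in Z$, and $\mathbf J\mathbf u=\mathbf u$ otherwise. Both cases occur. Moving one conjugate pair gives two independent vectors $\mathbf u$ of the same type, and the other type supplies a third. Hence $\mathbf K=\mathbf 0$.

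*Rectangular $\mathbf G$.* We eliminate the dependence of $\phi$ on $Z$ through a reference tone, as in Kolmogorov's criterion for reversibility [11]. Consider the tone sets of size $n$ that contain $1$, and also $-1$ in the real case with even $n$. Call the remaining tones free. By (5), they are described by at least two independent angles.

For a free tone $z$, the value $\phi(z)$ cannot vanish on an open set of these angles. Otherwise $\mathbf p^T\mathbf b'(z)=0$ there, and in the real case also $\mathbf p^T\mathbf b'(z^*)=0$. Differentiating $\mathbf p^T\mathbf B=\mathbf 0$ in the angle of $z$ would give $\dot{\mathbf p}^T\mathbf B=\mathbf 0$, so the direction of $\mathbf p$ would stay fixed. A fixed nonzero vector would then annihilate $\mathbf b(z)$ on an arc, contradicting $\operatorname{rank}\mathbf G=M$.

Moreover, $\Gamma(z,1)$ has only finitely many zeros, because $\Gamma(1,1)\ne0$. For a dense set of angles, all free tones therefore satisfy $\phi(z)\Gamma(z,1)\ne0$. Applying (18) to the pairs $(z,1)$ and $(1,1)$ gives

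$$\phi(z)=r_Z\,d(z),\qquad d(z)=\frac{\Gamma(1,1)^*\,\Gamma(1,z)}{\Gamma(z,1)^*},$$

with a real $r_Z\ne0$. The function $d$ does not depend on $Z$.

Now apply (18) to two free tones. It shows that $\Gamma(z,\zeta)/d(\zeta)$ is a Hermitian kernel on a dense set of pairs. By continuity this holds for all $z,\zeta$ outside the finite set where $d$ is zero or undefined.

Choose $M$ distinct points $\zeta_i$ outside that set, and define $\mathbf P$ by $\mathbf b(\zeta_i)=d(\zeta_i)\mathbf P\mathbf a(\zeta_i)^*$. Hermitian symmetry among these points gives $\mathbf P=\mathbf P^H$. Hermitian symmetry between the $\zeta_i$ and any further point $z$ gives

$$\mathbf b(z)=d(z)\,\mathbf P\,[1,z,\dots,z^n]^T.$$

The matrix $\mathbf P$ is nonsingular because $\mathbf G$ has rank $M$. The first and last entries of $\mathbf P^{-1}\mathbf b(z)$ show that $d$ is a polynomial $F$ of degree at most $L-M$. This is (4).

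In all three cases $\mathbf G$ is factored. Together with Lemma 2.2, this proves our first theorem.

**Theorem 2.1:** Assume (5), and let $\mathbf G$ be regular but not factored. For every step-size rule of type (C) or (V), some input with $|x_k|\le1$ and some initial error cause the noise-free divergence (17). In particular, this holds for every square $\mathbf G$ with $M\ge3$ and $\mathbf G+\mathbf G^H>0$ that is not a scalar multiple of a Hermitian matrix.

### C. Analysis with Energy Relations

Suppose that the algorithm is robust. By Lemma 2.1 and Theorem 2.1, $\mathbf G$ is factored with nonsingular $\mathbf P$. Taking the trace of $\boldsymbol\Gamma\mathbf E$ for a single tone, or for a conjugate pair, gives

$$\mathbf a(z)^T\mathbf P\mathbf a(z)^*\;\Re\{F(z)E(z)\}>0,\qquad|z|=1.$$

Neither factor can change sign. After negating both $\mathbf P$ and $F$ if necessary, we have $\Re\{FE\}>0$.

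For a tone set of size $M$, the matrix $\mathbf W=(\mathbf A^T\mathbf P\mathbf A^*)^{-1}$ is Hermitian. Every nonzero solution of (7) satisfies

$$\frac d{dt}\,\mathbf f^H\mathbf W\mathbf f=-2\sum_i\Re\{F(z_i)E(z_i)\}\,|f_i|^2<0.$$

By Lemma 2.1 these solutions tend to zero. Hence $\mathbf W>0$, and so $\mathbf P>0$.

The converse is a passivity argument in the manner of [4], [9]. Assume (4) with $\mathbf P>0$ and $\Re\{FE\}\ge\beta>0$, and let $\mu\le1$. For $V_k=\mathbf w_k^H\mathbf P^{-1}\mathbf w_k$ we have

$$V_k-V_{k-1}=-2\Re\Big\{\eta_k\sum_lF_l\,(\mathbf x_{k-l}^T\mathbf w_{k-1})^*\Big\}+O(|\eta_k|^2).$$

The term $\mathbf x_{k-l}^T\mathbf w_{k-1}$ differs from $e_{k-l}$ by $O(\sum_{\max(1,k-l)\le j<k}|\eta_j|)$, plus $O(\|\mathbf w_0\|)$ if $k\le l$. With $l_2$-norms taken over $1\le k\le N$, summation gives

$$V_N=-2\Re\sum_{k=1}^N\eta_k\sum_lF_le_{k-l}^*+O(\|\eta\|^2+\|\mathbf w_0\|^2).$$

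Removing the noise from $\eta_k$ changes the sum by $O(\mu\|v\|\|e\|)$. Next truncate $e$ after time $N$ and extend the sum to all $k$. The added terms involve only the last $L+D$ errors, each of which is $O(\|\mathbf w_N\|+\|\eta\|)$. By Parseval's identity, the extended sum has real part at least $\beta\mu\|e\|^2$. Since $\|\eta\|=O(\mu\|e\|+\mu\|v\|)$, we obtain

$$V_N+2\beta\mu\|e\|^2\le O\big(\|\mathbf w_0\|^2+\mu\|v\|\|e\|+\mu\|\mathbf w_N\|^2+\mu^2\|e\|^2+\mu^2\|v\|^2\big).$$

The constants depend only on $\mathbf P$, $F$ and $E$. For small $\mu$, Young's inequality lets us absorb the terms in $e$ and $\mathbf w_N$ on the left, and (3) follows. This completes the characterization.

**Theorem 2.2:** Assume (5). The following statements about the algorithm (1), (2) are equivalent.

1. It is robust at some constant step-size $\mu>0$.
2. It is robust at all sufficiently small constant step-sizes.
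3. It has the form (4) with $\mathbf P>0$ and $\Re\{F(z)E(z)\}>0$ for all $|z|=1$.

For $L=M$ and $E=1$, the third statement reads $\mathbf G=\mathbf G^T>0$ in the real case. In the complex case it reads $\mathbf G=F_0\mathbf P$ with $\mathbf P=\mathbf P^H>0$ and $\Re F_0>0$.

The condition on $FE$ is the $90^\circ$ rule of filtered-x LMS [8]. Within the class (1), (2), every robust algorithm is thus a filtered-x algorithm that obeys this rule and has a Hermitian positive definite step-size matrix.

### D. Consequences

We first show that the power $\mu^3$ in (17) cannot be improved. In the real case, with $E=1$ and constant step-size, consider

$$\mathbf G=\mathbf P(\mathbf I+\rho\mathbf J),\qquad \mathbf P=\mathbf P^T>0,\quad 0<|\rho|<1,\quad \mathbf P\mathbf J\ne\mathbf J\mathbf P.\tag{19}$$

This matrix is non-symmetric. It is also regular: since $\mathbf J\mathbf a(z)^*=z^n\mathbf a(z^*)^*$, the matrix $\mathbf I+\rho\mathbf J$ maps the range of $\mathbf A^*$ bijectively onto itself. By the real square case above, Lemma 2.2 applies.

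On the other hand, every real autocorrelation matrix $\mathbf R$ commutes with $\mathbf J$, so $(\mathbf I+\rho\mathbf J)\mathbf R\ge0$. Thus $V=\mathbf w^T\mathbf P^{-1}\mathbf w$ never increases along the averaged equation $\dot{\mathbf w}=-\mathbf G\mathbf R(t)\mathbf w$, however $\mathbf R(t)$ varies.

For the actual recursion, put $\check e_k=\mathbf x_k^T\mathbf J\mathbf w_{k-1}$. Without noise,

$$\begin{aligned}V_k-V_{k-1}&=-2\mu e_k(e_k+\rho\check e_k)+O(\mu^2e_k^2)\\&\le-2\mu(1-|\rho|)e_k^2+\mu|\rho|(\check e_k^2-e_k^2)+O(\mu^2e_k^2).\end{aligned}$$

Each diagonal of $\mathbf Y=\mathbf J\mathbf w\mathbf w^T\mathbf J-\mathbf w\mathbf w^T$ sums to zero. Define the Schur–Cohn type matrix $\mathbf S(\mathbf w)$ by $S_{ij}=\sum_{m=0}^{\min(i,j)}Y_{i-m,j-m}$ for $0\le i,j\le n$. It is quadratic in $\mathbf w$, and its last row and column vanish. Therefore

$$\check e_k^2-e_k^2=\mathbf x_k^T\mathbf S(\mathbf w_{k-1})\mathbf x_k-\mathbf x_{k-1}^T\mathbf S(\mathbf w_{k-1})\mathbf x_{k-1}.$$

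For small $\mu$, the quantity $U_k=V_k-\mu|\rho|\,\mathbf x_k^T\mathbf S(\mathbf w_k)\mathbf x_k$ is comparable to $\|\mathbf w_k\|^2$. Using $\mathbf S(\mathbf w_k)-\mathbf S(\mathbf w_{k-1})=O(\mu|e_k|\|\mathbf w_{k-1}\|)$ and then maximizing over $e_k$, we get

$$U_k-U_{k-1}\le-2\mu(1-|\rho|)e_k^2+O(\mu^2|e_k|\|\mathbf w_{k-1}\|)\le O(\mu^3)\,U_{k-1}.$$

**Corollary 2.1:** Let $M\ge3$ and let $\mathbf G$ be given by (19). The averaged dynamics are bounded for every time-varying real autocorrelation matrix. Nevertheless, for all small constant $\mu$, the worst-case growth exponent over real inputs lies between $c_1\mu^3$ and $c_2\mu^3$, where $c_1,c_2>0$ depend only on $\mathbf G$.

Such a filter learns on the time scale $1/\mu$, but cannot diverge on any scale shorter than $1/\mu^3$. A simulation at small step-size can easily miss the instability.

The destabilizing input can also be made periodic. Let $E=1$ and $\mu_k=\mu$. The condition $\mathbf Q\ne\mathbf Q^H$ is open, so we may take the tones to be roots of unity. We increase $T$ to a multiple of their common period, which does not affect the estimates.

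The state at the start of a cycle consists of $\mathbf r$, $\mathbf s$ and the last $L$ values of $y$. By (9), it determines the delay line. The conditions $\mathbf p^T\mathbf r=0$, $\mathbf s\in\mathcal V$ and (10), together with the bound on $y$ in (13), define a compact convex set. Every cycle applies the same continuous map of this set into itself. Brouwer's theorem yields a fixed point, and hence a $T$-periodic input whose transition matrix has an eigenvalue of modulus greater than one. This property survives small changes of the samples, including changes that make all their DFT coefficients nonzero.

**Corollary 2.2:** In Theorem 2.1, let $E=1$ and let the step-size be constant. Exponential divergence then occurs for a periodic input with positive definite autocorrelation matrix, and it persists under every sufficiently fine quantization. A uniformly random time shift turns this input into a stationary ergodic process for which the filter diverges in the mean square sense.

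### E. Validation

Theorem 2.1 does not cover inputs from a fixed alphabet. We therefore examine the test matrix of [1, Eq. (42)] separately, with binary input. That matrix is $\mathbf G=\mathbf H^{-1}$, where $M=50$, $\mathbf H=\mathbf I-a\mathbf N$, $0\le a\le1$, and $\mathbf N$ has ones on its first superdiagonal and zeros elsewhere. It satisfies $\mathbf G+\mathbf G^T>0$. Let $E=1$ and $\mu_k=\alpha\,m(\mathbf x_k)$, with any positive normalization $m$.

We use four periodic $\pm1$ patterns.

- Patterns 1 and 2 have periods 22 and 30. They alternate in sign, except that the first two signs of each period are reversed. Their DFTs vanish only at frequency zero.
- Patterns 3 and 4 have periods 23 and 27, with a single $-1$ per period. Their DFTs vanish nowhere.

Let $\mathbf R_i$ be the average of $m(\mathbf x_k)\mathbf x_k\mathbf x_k^T$ over pattern $i$. Each pair of patterns has 49 distinct spectral lines. The kernels of $\mathbf R_1+\mathbf R_2$ and $\mathbf R_3+\mathbf R_4$ are therefore spanned by the coefficient vectors $\mathbf u_1$ and $\mathbf u_2$ of

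$$\frac{(1-\zeta^{22})(1-\zeta^{30})}{(1-\zeta)(1-\zeta^2)}\qquad\text{and}\qquad\frac{(1-\zeta^{23})(1-\zeta^{27})}{1-\zeta}.$$

Explicitly, $\mathbf u_1$ consists of $1,1,2,2,\dots,10,10$, then ten entries $11$, then $10,10,\dots,1,1$. The vector $\mathbf u_2$ consists of 23 ones, four zeros and 23 minus ones. This gives

$$\mathbf u_1^T\mathbf H\mathbf u_1=2750-2739a,\qquad \mathbf u_2^T\mathbf H\mathbf u_2=46-44a,\qquad \mathbf u_1^T\mathbf H\mathbf u_2=-\mathbf u_2^T\mathbf H\mathbf u_1=21a.$$

If $\mathbf R\ge0$ has its kernel spanned by $\mathbf u$, write $\mathbf R=\mathbf X\mathbf X^T$ with $\mathbf X$ of full column rank. Since $\mathbf X^T\mathbf G\mathbf X$ has positive definite symmetric part, $e^{-t\mathbf G\mathbf R}$ tends to the projector $\mathbf u\mathbf u^T\mathbf H/(\mathbf u^T\mathbf H\mathbf u)$ as $t\to\infty$. The product of the projectors for $\mathbf u_1$ and $\mathbf u_2$ has the eigenvalue

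$$\lambda(a)=-\frac{441a^2}{(2750-2739a)(46-44a)}.$$

Its modulus increases with $a$ and exceeds $1.3$ at $a=0.97$.

For $a\ge0.97$, the Lie product formula now gives a finite product of matrices $e^{-t\mathbf G\mathbf R_i}$ with spectral radius above one. As $\alpha\to0$, running pattern $i$ for $\lfloor t/\alpha\rfloor$ samples gives a transition matrix that tends to $e^{-t\mathbf G\mathbf R_i}$. Each junction between patterns contributes only $\mathbf I+O(\alpha)$. Repeating the resulting block periodically proves the following.

**Example B:** For $0.97\le a\le1$, each of the six algorithms of [1] diverges at every sufficiently small step-size for some periodic BPSK input. After a constant phase rotation, this is also a QPSK input.

## III. Conclusion

For three or more taps, the shift structure of a transversal filter does not make any non-symmetric matrix step-size robust, apart from a scalar phase factor in the complex case. The robustness at small step-sizes suggested in [1] therefore fails for amplitude-bounded inputs. For part of the range of the test matrix used there, it fails even for binary inputs. The divergence can be as slow as $\mu^3$ per sample and can be absent from the averaged model. We have not classified the short filters excluded by (5), step-sizes that tend to zero, or the matrices that are robust for one fixed alphabet.
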